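# Potts Mosaics of Order 2 With Rapidly Mixing Textures Are Identifiable Without Contrast When Diagonal Neighbors Are Dependent

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask whether the law of an image determines its decomposition into regions and textures. The region process is any stationary Gibbs measure of the eight-neighbor Potts model with positive couplings. The classes are filled with independent stationary textures of unknown laws, whose correlations decay faster than exponentially. Suppose that two diagonally adjacent pixels of the image are dependent. We prove that its law then determines the number of classes, the couplings (if there are at least two classes), the complete law of every texture, and the law of the region process up to exchanges of identical textures. The theorem holds at every temperature and needs no contrast: the textures may share their histogram, or even their entire law. It fails if the decay is only required to be exponential, at any prescribed rate. For finite-valued textures with a bounded dependence range, and Potts parameters in a known compact set, we deduce strongly consistent estimation from one image.**

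***Index Terms*—Hidden Markov random field (HMRF), identifiability, Julesz ensembles, number of regions, Potts model, reflection positivity, texture segmentation.**

## I. Introduction

UNSUPERVISED segmentation explains the spatial structure of an image in two ways at once. Part of it is attributed to the layout of the regions, and the rest to the textures that fill them. When both are unknown, one has to know whether this division is determined by the image.

Destrempes, Angers, and Mignotte [1] describe each class of regions by a Julesz ensemble [2], that is, by the stationary fields with prescribed feature marginals. They place a Potts prior of order 2 on the labels, and estimate the class distributions, the number of classes, and the Markov hyper-parameter. Their identifiability theorem treats the label field as a parameter and compares energy functions. It does not decide whether two models can produce the same law of the image once the labels are summed out. Their likelihood also makes the pixels independent given the labels, whereas neighboring filter responses are dependent.

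Models with dependent textures inside Markov regions go back at least to [3]; see [4] for later developments. Comets and Gidas [5] prove consistency of maximum likelihood for parametric, partially observed Gibbs fields, regardless of phase transitions. Nonparametric identifiability is best understood for hidden Markov chains. Building on [6], it is proved in [7] for linearly independent class distributions, and in [8] for distinct ones, with an invertible transition matrix in both cases. For spatial data, [9] recovers the law of a signal observed in unknown additive i.i.d. noise, under tail and nondegeneracy conditions.

The identifiability results just cited assume conditional independence, and they recognize a hidden state by its effect on one observation. Yet the study of textures with equal histograms has been central since Julesz [10]. In a Potts mosaic, such textures also meet at the pixel scale, so they cannot be learned separately on large homogeneous windows.

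We prove a uniqueness theorem that requires neither conditional independence nor any difference between the classes. It applies to the Potts prior of order 2 with positive couplings, and to independent textures that mix faster than exponentially. The remaining hypothesis holds whenever two diagonal neighbors of the observed image are dependent. In particular, an image assembled from $K$ independent copies of one such texture, with dependent diagonal neighbors, reveals $K$. To our knowledge, the theorem is new even for conditionally independent pixels with repeated class distributions, where its analogue for chains is false [8, Example 2].

The proof borrows several ideas from mathematical physics. These are the Hilbert space of reflection positivity [11], [12], a comparison of arbitrary Gibbs measures with the torus in the manner of [13], and the continuation principle behind the Reeh–Schlieder theorem [14]. We also use the generators of the Temperley–Lieb and partition algebras [15], [16]. The main new step is to reconstruct these generators from an unknown two-pixel statistic, using both diagonal directions. They then isolate and count the textures.

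Section II defines the model. Section III states the theorem and applies it to estimation. Section IV gives examples and counterexamples. The proof occupies the two appendices.

## II. Mosaics of Textures

### A. Region Process

The pixels are the points of $\mathbb Z^2$, and the labels form the set $\Lambda=\{1,\dots,K\}$. For $\beta=(\beta_1,\beta_2)\in(0,\infty)^2$, the Potts model of order 2 has the formal weight

$$\exp\Big\{\beta_1\sum_{\langle s,s'\rangle\ \text{horizontal or vertical}}1\{x_s=x_{s'}\}+\beta_2\sum_{\langle s,s'\rangle\ \text{diagonal}}1\{x_s=x_{s'}\}\Big\}.\tag{1}$$

The Potts prior of [1] corresponds to $\beta_1=\sqrt2\,\beta_2$. The region process $X$ has law $\mu$, which may be any stationary Gibbs measure for (1). We do not assume that $\mu$ is unique or ergodic.

### B. Textures

A function is *local* if it depends on finitely many pixels. A *texture* is a stationary field $Z$, with values in an arbitrary measurable space of features, such that

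$$\operatorname{Cov}\big(u(Z),\,w(Z_{\cdot+r})\big)=o(e^{-\gamma|r|})\qquad(|r|\to\infty)\tag{2}$$

for all bounded local functions $u,w$ and every $\gamma>0$. Its *histogram* is the law of $Z_s$.

Condition (2) holds for every finitely dependent field. It also holds for the responses of Gaussian white noise to a bank of Gabor and Gaussian filters, and for local functions of these responses.

### C. Observed Image

Let $Z^1,\dots,Z^K$ be textures, independent of one another and of $X$. The observed *Potts mosaic* is

$$Y_s=Z^{X_s}_s.$$

A *product function* has the form $u(y)=\prod_{s\in B}f_s(y_s)$, with $B$ finite and each $f_s$ bounded and measurable. Its conditional expectation given $X=x$ is

$$g_u(x)=\prod_{k\in\Lambda}\mathbb E\prod_{s\in B:\,x_s=k}f_s(Z^k_s).\tag{3}$$

We call the mosaic *nondegenerate* if its textures do not all have the same histogram, or if two diagonal neighbors are dependent in at least one texture. In a degenerate mosaic, any two diagonal neighbors of $Y$ are independent. Dependence of two such pixels is therefore a sufficient condition that involves only the law of the image.

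## III. Identifiability and Estimation of the Model

### A. Identifiability

*Theorem 1:* Consider two Potts mosaics as in Section II, with parameters $(K,\beta,\mu,(Z^k))$ and $(K',\beta',\mu',(Z'^k))$. Suppose that the first is nondegenerate and that $Y$ and $Y'$ have the same law. Then $K=K'$, and $\beta=\beta'$ if $K\ge2$. Moreover, after a permutation of the labels of the second mosaic:

1. $Z^k$ and $Z'^k$ have the same law for every $k$;
2. $\mu(F)=\mu'(F)$ for every local function $F$ that is invariant under all label permutations preserving the texture laws.

If the textures have pairwise different laws, the second assertion says that $\mu=\mu'$. In general it cannot be improved, because exchanging the labels of identical textures does not change the law of $Y$.

Appendix I represents local functions of the labels by matrices, and shows that the law of $Y$ determines the expectations of all products of the matrices representing (3). Appendix II extracts from these products the Potts parameters, and then every operation that respects the symmetry of the labels. An induction on the size of $B$ separates the textures.

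### B. Estimation From One Image

Suppose that the feature space is finite, as with quantized colors and textons. Fix integers $K_{\max}$ and $\ell$, and a compact subset of $(0,\infty)^2$ for $\beta$. Let $\Theta$ consist of the mosaics with such a $\beta$, with $K\le K_{\max}$, and with textures whose restrictions to sets at distance greater than $\ell$ are independent.

Given an $n\times n$ image, let $\hat P_{n,j}$ be the empirical law of its $j\times j$ patches. Let $P_{\theta,j}$ be the patch law under $\theta$. Choose

$$\hat\theta_n\in\arg\min_{\theta\in\Theta}\sum_{j=1}^n2^{-j}\|\hat P_{n,j}-P_{\theta,j}\|_1.\tag{4}$$

*Corollary 1:* If the true mosaic belongs to $\Theta$ and is nondegenerate, then almost surely $\hat K_n=K$ for all large $n$, and $\hat\beta_n\to\beta$ when $K\ge2$. After relabeling, all finite-dimensional laws of the estimated textures converge to the true ones.

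*Proof:* Stationarity, the Gibbs equations, and $\ell$-dependence are closed conditions. Hence $\Theta$ is compact for convergence of the parameters and finite-dimensional laws. By (3), $P_{\theta,j}$ is continuous in $\theta$.

The ergodic components of $\mu$ are Gibbs measures for (1) [17, Ch. 14]. The textures are mixing, so each component gives an ergodic mosaic. By the ergodic theorem, the empirical patch laws converge almost surely to those of one of these mosaics. It has the true $K$, $\beta$, and textures, and so is nondegenerate. The minimum in (4) tends to zero. Every limit point of $\hat\theta_n$ thus has the same observed law as this mosaic, and Theorem 1 applies. ∎

## IV. Examples and Counterexamples

*1) No Contrast:* Let all the $Z^k$ be independent copies of one texture with dependent diagonal neighbors. No statistic taken inside a region distinguishes its class. Theorem 1 nevertheless recovers $K$, the texture, and $\beta$ if $K\ge2$. It equally covers nondegenerate mosaics whose textures agree in all statistics up to a given order and differ beyond it.

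*2) Conditionally Independent Pixels:* If each texture is i.i.d., as in the likelihood of [1], it suffices that the class distributions are not all equal. Repeated distributions are recovered with their multiplicities.

This fails in one dimension. Take a four-label Potts chain with coupling $b$, in which the labels share their distributions in pairs. Its observed law is that of a two-label chain with coupling $\log((e^b+1)/2)$.

*3) Exponential Decay Is Not Enough:* Fix $\gamma>0$ and require (2) only for this $\gamma$. Let $K=2$ and $Z^k\equiv k$, so that $Y=X$. For small $\beta_1,\beta_2$, Dobrushin's covariance estimate [17, Sec. 8.2] gives exponential decay for $X$ at a rate larger than $\gamma$. The same image is then also a mosaic with one class. Thus no fixed exponential rate can replace (2).

*4) Some Nondegeneracy Is Needed:* If all the textures are i.i.d. with the same histogram, the law of $Y$ depends on neither $K$ nor $\beta$.

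## V. Conclusion

A nondegenerate Potts mosaic of order 2, with independent textures satisfying (2), has a unique decomposition in the sense of Theorem 1. Its number of classes and its hyper-parameters are therefore properties of the image law, even when the classes look alike.

The theorem does not cover $\beta_2=0$, features that blend two textures across a boundary, or degenerate mosaics with textures that are not i.i.d. We have not given a convergence rate for (4) or an efficient way to compute it.

## Appendix I

This appendix constructs the matrix representation and proves the continuation principle.

### A. Matrices Attached to Local Functions

We write the pixel $(s_1,s_2)$ as $(i,t)=(s_1-s_2,s_1+s_2)$, and call $i$ its *position* and $t$ its *height*. Diagonal neighbors differ by $(0,\pm2)$ or $(\pm2,0)$. *Cut* $t$ consists of the pixels at heights $t$ and $t+1$, and has one pixel in each position. Let $\tau$ denote translation by $(0,2)$, and let $\vartheta$ denote the reflection $t\mapsto-t$.

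For finite $I\subset\mathbb Z$, let $\mathcal A_I$ be the algebra of real matrices indexed by the configurations $\sigma\in\Lambda^I$. These algebras are nested by tensoring with identities, and $\mathcal A$ is their union. Functions of $\sigma$ are regarded as diagonal matrices. In particular, put

$$e_{i,H}=1\{\sigma_i\in H\},\qquad \delta_{i,j}=1\{\sigma_i=\sigma_j\}.$$

Let $J_i$ be the $K\times K$ all-ones matrix acting at position $i$. With $v=e^{\beta_2}-1$, define

$$\Delta_i=e^{\beta_1(\delta_{i-1,i}+\delta_{i,i+1})/2},\qquad \Xi_i=e^{\beta_2\delta_{i-1,i+1}},\qquad U_i=\Xi_i\Delta_i(J_i+v)\Delta_i.$$

The matrix $U_i$ is symmetric positive definite and changes only $\sigma_i$. Its entries are the Potts weights of the block $\{(i,t\pm1),(i\pm1,t)\}$. Each horizontal or vertical pair of (1) lies in two blocks and contributes half its coupling to each.

The transfer matrix between cuts $t-1$ and $t$ is the commuting product $T_t=\prod_{i\not\equiv t\ (2)}U_i$. This product is formal. However, conjugation by any real power of it is an automorphism of $\mathcal A$ that enlarges supports by at most two positions on each side. The identities below can be checked on a sufficiently long ring with an even number of positions.

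Set $M_0=1$, $M_t=M_{t-1}T_t$ for $t\in\mathbb Z$, and $T=M_2=T_1T_0$. Define

$$\alpha(A)=TAT^{-1},\qquad A^\dagger=T_0^{-1}A^\top T_0,\qquad \|A\|=\|T_0^{1/2}AT_0^{-1/2}\|_{\rm op}.$$

Conjugation by $T_0^{1/2}$ turns $\dagger$ into transposition and makes $T$ symmetric positive definite.

For $s=(i,t)$, put $P_{s,k}=M_te_{i,\{k\}}M_t^{-1}$. One may replace $M_t$ by $M_{t-1}$ here, since $T_t$ commutes with $e_{i,\{k\}}$. To the function $\prod_s1\{x_s=k_s\}$ we assign the matrix $\prod_sP_{s,k_s}$, with heights increasing from left to right. As $\sum_kP_{s,k}=1$, this extends to a linear map $F\mapsto\hat F$ on local functions. A function on cut 0 is sent to the corresponding diagonal matrix.

*Lemma 1:*

a) $\widehat{FG}=\hat F\hat G$ if every pixel $(i,t)$ of $F$ and every pixel $(i',t')$ of $G$ satisfy $t\le t'$ or $|i-i'|>2|t-t'|$.

b) $\widehat{\vartheta F}=\hat F^\dagger$. Every translation acts on $\hat F$ by an automorphism of $\mathcal A$, and $\tau$ acts by $\alpha$.

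c) On the torus with $i$ and $t$ taken modulo $2m$, the Potts expectation of $F$ is $\operatorname{tr}(\hat FT^m)/\operatorname{tr}T^m$, with the matrices formed on the ring of $2m$ positions.

d) Every $A\in\mathcal A$ equals $\hat F$ for a local $F$ at heights $0,\dots,3$. If $A$ has nonnegative entries, one can take $F\ge0$.

*Proof:* The matrix $M_t^{-1}P_{(i',t'),k}M_t$ is supported within distance $2|t-t'|$ of $i'$. This gives the commutations needed in a).

For b), induction gives $T_0^{-1}(M_t^\top)^{-1}=M_{-t-1}$. Hence $P_{s,k}^\dagger=P_{\vartheta s,k}$, and $\dagger$ reverses products. Translation by $(\pm1,1)$ acts by shifting positions and then conjugating by $T_1$. Also, $M_{t+2}=TM_t$.

For c), take $F$ to be a product of indicators, and let $E_t$ be the diagonal matrix of those at height $t$. The weighted sum of $F$ is $\operatorname{tr}\prod_tT_tE_t=\operatorname{tr}(\hat FT^m)$.

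For d), let $\sigma$ and $\sigma'$ be the labels on cuts 0 and 2. They determine the labels on cut 1, so $T(\sigma,\sigma')$ is a product of positive block weights. All but finitely many weights cancel in

$$F(\sigma,\sigma')=(AT)(\sigma,\sigma')/T(\sigma,\sigma').$$

Thus $F$ is local. By definition, $\hat FT$ is the entrywise product of $F$ and $T$, which is $AT$. ∎

### B. Hilbert Space of a Gibbs Measure

*Lemma 2:* For every stationary Gibbs measure $\mu$, the rule $\omega(\hat F)=\mu(F)$ defines a linear functional on $\mathcal A$, with $\omega(A^\dagger)=\omega(A)$ and $\omega(A^\dagger A)\ge0$.

*Proof:* Let $G>0$ be local, and fix an integer $\rho$ large compared with its support. Let $\Psi$ be the product of its translates by $(2\rho j,2\rho j')$, for $0\le j,j'<n$. Put $m=2\rho n$.

Changing the boundary condition of a box of side $O(n)$ changes probabilities by a factor $e^{O(n)}$. Jensen's inequality therefore gives

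$$e^{n^2\mu(\log G)}\le\mu(\Psi)\le e^{O(n)}\,\frac{\operatorname{tr}(\hat\Psi T^m)}{\operatorname{tr}T^m}.$$

By Lemma 1, $\hat\Psi T^m$ is a product of $n^2$ matrices of norm $\|\hat G\|$ and of nonnegative powers of $T$ with total exponent $m$. Its trace is at most $K^{2m}\|\hat G\|^{n^2}\|T\|^m$, while $\operatorname{tr}T^m\ge\|T\|^m$. Letting $n\to\infty$ yields

$$\mu(\log G)\le\log\|\hat G\|.$$

Take $G=1+\varepsilon F$ and let $\varepsilon\downarrow0$. Then $\mu(F)$ is at most the largest eigenvalue of $(\hat F+\hat F^\dagger)/2$. Applied to $\pm F$, this shows that $\hat F=0$ implies $\mu(F)=0$. By Lemma 1d), $\omega$ is thus defined on all of $\mathcal A$. The choices $\hat F=\pm(A-A^\dagger)$ and $\hat F=-A^\dagger A$ give the other claims. ∎

Let $\mathcal H$ be the Hilbert space obtained from the form $\omega(A^\dagger C)$ by removing null vectors and completing. Write $\Omega$ for the class of 1. Each $A\in\mathcal A$ acts on $\mathcal H$ by left multiplication, with norm at most $\|A\|$. For $F$ at nonnegative heights,

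$$\|\hat F\Omega\|^2=\mu(\vartheta F\cdot F)\le\|F\|_\infty^2.\tag{5}$$

Define $\mathbf T(A\Omega)=\alpha(A)\Omega$. This map is symmetric, since $\omega\circ\alpha=\omega$ and $\alpha(A)^\dagger=\alpha^{-1}(A^\dagger)$. Repeated use of the Cauchy–Schwarz inequality gives

$$\|\alpha(A)\Omega\|\le\|A\Omega\|^{1-2^{-j}}\,\|\alpha^{2^j}(A)\Omega\|^{2^{-j}}.$$

The last norm is bounded in $j$, by (5) and Lemma 1d). Hence $\mathbf T$ is a well-defined self-adjoint contraction. Its range is dense because $\alpha$ is onto, so $\mathbf T$ is *injective*.

### C. Continuation Principle

We now consider two Potts measures $\mu$ and $\mu'$, possibly with different parameters. Operations on pairs are performed componentwise. A *matching* is a translation-invariant family $\mathcal F$ of pairs $(F,F')$ of local functions, each pair having a designated finite support, such that:

- $(1,1)\in\mathcal F$, with empty support, and $\mu(F)=\mu'(F')$ throughout $\mathcal F$;
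- for any two members $(F,F')$ and $(G,G')$, the pair $(F\,\tau^nG,F'\,\tau^nG')$ can be approximated by a member supported on the union of the two supports, with uniform error $o(e^{-\gamma n})$ for every $\gamma$.

Let $\mathcal G\subset\mathcal H\oplus\mathcal H'$ be the closed span of the vectors $(\hat F\Omega,\hat F'\Omega')$, over the members at nonnegative heights. Let $\mathcal B$ be the algebra of all pairs in $\mathcal A\times\mathcal A'$ that preserve $\mathcal G$.

*Lemma 3:*

a) $\mathcal B$ is invariant under $\alpha^{\pm1}$, and contains $(\hat F,\hat F')$ for all $(F,F')\in\mathcal F$.

b) $\omega(A)=\omega'(A')$ for all $(A,A')\in\mathcal B$.

c) If $(A,A')\in\mathcal B$ and both matrices have nonnegative entries, then they have the same spectral radius, and one vanishes only if the other does.

*Proof:* We use a single letter for a pair. The space $\mathcal G$ is invariant under the injective self-adjoint operator $\mathbf T$. Consequently $\mathbf T\mathcal G$ is dense in $\mathcal G$, and $\mathbf Ty\in\mathcal G$ implies $y\in\mathcal G$. The identity $\mathbf TA=\alpha(A)\mathbf T$ now shows that $A\in\mathcal B$ if and only if $\alpha(A)\in\mathcal B$.

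Let $F,G\in\mathcal F$ be at nonnegative heights, and let $y\perp\mathcal G$. By the spectral theorem,

$$c_n=\langle y,\hat F\,\mathbf T^n\hat G\Omega\rangle=\int_{-1}^1\lambda^n\,d\eta(\lambda)\qquad(n\ge0)$$

for a finite signed measure $\eta$. By Lemma 1a), (5), and the definition of a matching, $c_n$ decays faster than any exponential. The Cauchy transform $\sum_nc_nz^{-n-1}$ of $\eta$ therefore extends analytically to $\mathbb C\setminus\{0\}$. By Stieltjes inversion, $\eta$ is carried by $\{0\}$.

Since $\mathbf T$ is injective, $\eta$ has no atom at 0, and so $c_0=0$. Thus $\hat F$ preserves $\mathcal G$. Members at other heights are covered by $\alpha$-invariance. This proves a).

The functional $(y,y')\mapsto\langle\Omega,y\rangle-\langle\Omega',y'\rangle$ vanishes on $\mathcal G$, and $(\Omega,\Omega')\in\mathcal G$. This proves b).

Every finite label pattern has positive probability. By Lemma 1d), $\omega$ is then positive on each matrix unit of $\mathcal A_I$. For nonnegative $A\in\mathcal A_I$, it follows that $\omega(A^n)$ is comparable to the sum of the entries of $A^n$, uniformly in $n$. Hence b) implies c). ∎

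## Appendix II

This appendix proves Theorem 1. Throughout, the upper sign in $\pm$ or $\mp$ applies to even $i$ and the lower sign to odd $i$. Put

$$L_i=\Delta_i^{\pm1}J_i\Delta_i^{\mp1},\qquad N_i=\frac{L_i+v}{1+v},\qquad D_i=(1+v)\,\Xi_i\Delta_i^2.$$

The matrix $D_i$ is the diagonal part of $U_i$, and

$$U_i=N_iD_i\quad(i\text{ even}),\qquad U_i=D_iN_i\quad(i\text{ odd}).\tag{6}$$

For even $i$, the function $1\{x_{(i,0)}=x_{(i,2)}\}$ has matrix $D_iU_i^{-1}=N_i^{-1}$. For odd $i$, the function $1\{x_{(i,-1)}=x_{(i,1)}\}$ has matrix $U_i^{-1}D_i=N_i^{-1}$.

### A. Extracting an Indicator

The pairs $(g_u,g'_u)$ form a matching $\mathcal F_0$. Their means agree because $Y$ and $Y'$ have the same law. The approximation property follows by applying (2) to each factor of (3), for each of the finitely many label patterns.

The model is symmetric in the two diagonals. If some texture of the first mosaic has dependent diagonal neighbors, choose the coordinates so that these neighbors have equal heights.

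Let $\mathcal F_1$ consist of all pairs of local functions whose matrices lie in the algebra generated by the matrices of $\mathcal F_0$. By Lemmas 1 and 3, $\mathcal F_1$ is translation invariant and has equal means. It is closed under products of members that are far apart in position. It is also closed under polynomials in a member supported at one height, and so contains the indicators of the level sets of such a member. There are two cases.

*Case 1:* The histograms are not all equal in one of the mosaics. A level set of a one-pixel pair $(g_u,g_u')$ gives

$$\big(1\{x_s\in H\},\,1\{x_s\in H'\}\big)\in\mathcal F_1,\tag{7}$$

where one of $H,H'$ is nonempty and proper. By equality of the means, both are.

*Case 2:* In both mosaics, every texture has the histogram of $Y$. Choose centered functions $f_1,f_2$ and diagonal neighbors $s,s'$ at equal heights such that $\kappa(k)=\mathbb E f_1(Z_s^k)f_2(Z_{s'}^k)$ is not identically zero. For this product function, $g_u=\kappa(x_s)1\{x_s=x_{s'}\}$, and $g'_u$ has the same form. A nonzero level gives

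$$\big(1\{x_s=x_{s'}\in H\},\,1\{x_s=x_{s'}\in H'\}\big)\in\mathcal F_1,\tag{8}$$

with $H$ nonempty, and hence $H'$ nonempty.

Now *exchange position and height*. The family $\mathcal F_1$ is a matching in the new coordinates, since it is closed under distant products in the new height direction. From here on, the matrices, $\mathcal G$, and $\mathcal B$ refer to $\mathcal F_1$ in these coordinates. We call a matrix *matched* if it forms a pair in $\mathcal B$ with the matrix given by the same formula in the second model.

In Case 2, take $s=(0,0)$ and $s'=(0,2)$. The first function in (8) has matrix $A=e_{0,H}N_0^{-1}$, and its translate by $(0,-2)$ has matrix $A^\dagger$. The product $AA^\dagger$ is self-adjoint for $\dagger$ and has the same range as the self-adjoint projection $e_{0,H}$. Apply a polynomial that vanishes at 0 and equals 1 on the nonzero eigenvalues in both models. It follows that $(e_{0,H},e_{0,H'})$ lies in the algebra generated by the matrices of $\mathcal F_1$. So do its translates.

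In both cases, then, the matrices of $1\{x_s\in H\}$ are matched for every $s$. By Lemma 3b), either both $H$ and $H'$ are proper, or both are the full label sets. In the latter situation, (8) shows that every $N_i^{-1}$ is matched. Every $N_i$ is then matched too, since the inverse of a pair is a polynomial in that pair. We next reach the same conclusion for proper subsets.

### B. Counting the Labels in a Proper Subset

Let $h=|H|$, $p=e_{i,H}$, and $q=U_i^{\pm1}pU_i^{\mp1}$. The matrix $q$ represents $1\{x_s\in H\}$ at $s=(i,2)$ or $s=(i,-1)$, according to parity. Thus $p$ and $q$ are matched. Using $(J_i+v)^{-1}=v^{-1}(1-J_i/(v+K))$, we find

$$pqp=p+\lambda E_i,\qquad E_i=\frac{pL_ip}{h},\qquad \lambda=\frac{h(K-h)}{v(v+K)}>0.\tag{9}$$

Here $E_i$ is a nonzero idempotent with nonnegative entries. The spectral radius of $pqp$ is $1+\lambda$. By Lemma 3c), $\lambda=\lambda'$, and $E_i$ is matched.

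For $m=1,2$, let $\Pi_m$ be the indicator that $\sigma_0,\dots,\sigma_m\in H$ and $\sigma_{-1},\sigma_{m+1}\notin H$. Consider the nonnegative matched matrices

$$\Pi_1E_0E_1E_0,\qquad \Pi_2E_0E_2E_1E_0E_2,$$

and call their spectral radii $r_1$ and $r_2$. On the range of $\Pi_m$, conjugate by $W^{-1/2}$, where $W=\exp(\beta_1\sum_{j=0}^{m-1}\delta_{j,j+1})$. Each even $E_i$ becomes the average over $\sigma_i\in H$. The matrix $E_1$ becomes the average over $\sigma_1\in H$, conjugated by $W^{-1}$. The product therefore acts on functions of $\sigma_1$ through the $h\times h$ matrix

$$(a,c)\longmapsto\frac1h\Big(\frac1h\sum_{b\in H}e^{\beta_1(1\{b=c\}-1\{b=a\})}\Big)^m.$$

Its rows have equal sums, which gives

$$r_m=1+\Big(1-\frac1h\Big)(y^m-1),\qquad y=1+\frac{2\cosh\beta_1-2}{h}>1.$$

These two numbers determine $h$. Indeed, $r_1=1$ exactly when $h=1$. Otherwise $y+1=(r_2-1)/(r_1-1)$ and $1-1/h=(r_1-1)/(y-1)$. Lemma 3c) yields $|H|=|H'|$. The same argument for the complements yields $K=K'$, and then (9) yields $v=v'$.

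The blocks $pL_ip$ and $(1-p)L_i(1-p)$ are now matched. The remaining blocks $pL_i(1-p)$ and $(1-p)L_ip$ are multiples of $pq(1-p)$ and $(1-p)qp$. The factors depend only on $h$, $K$, $v$, and the parity of $i$. Hence $L_i$ and $N_i$ are matched.

### C. Recovering the Potts Parameters

In all cases, every $N_i$ is matched. Its spectral radius is $1+(K-1)e^{-\beta_2}$, so

$$(K-1)e^{-\beta_2}=(K'-1)e^{-\beta_2'}.\tag{10}$$

If either mosaic has one class, both do, and the theorem is immediate. Assume from now on that $K,K'\ge2$.

By (6), $T=\big(\prod_{i\text{ even}}N_i\big)\,D\,\big(\prod_{i\text{ odd}}N_i\big)$, where

$$D=\prod_iD_i\ \propto\ \exp\sum_i\big(2\beta_1\delta_{i,i+1}+\beta_2\delta_{i,i+2}\big).$$

Conjugating a local matrix by either outer product involves only finitely many $N_i$. Together with Lemma 3a), this shows that conjugation by $(D,D')$ preserves $\mathcal B$.

Split the entries of $N_i$ according to their multiplier under this conjugation:

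$$N_i=\sum_\varepsilon N_i^{(\varepsilon)},\qquad DN_i^{(\varepsilon)}D^{-1}=e^\varepsilon N_i^{(\varepsilon)}.$$

The sum is finite, so polynomial interpolation shows that each $N_i^{(\varepsilon)}$ is matched. By Lemma 3c), the same values of $\varepsilon$ occur in both models.

The largest value is $\varepsilon_*=4\beta_1+2\beta_2$. It occurs when $\sigma_{i\pm1}$ and $\sigma_{i\pm2}$ all carry one label, and $\sigma_i$ changes from another label to that one. Writing $R_j=1\{\sigma_j=\dots=\sigma_{j+4}\}$, we obtain

$$N_i^{(\varepsilon_*)}N_i^{(-\varepsilon_*)}=(K-1)e^{-2\beta_2}R_{i-2}.\tag{11}$$

Thus $(K-1)e^{-2\beta_2}$ is also common to both models. With (10) and the equality of $\varepsilon_*$, this proves $K=K'$ and $\beta=\beta'$.

### D. Generating the Symmetric Operations

We may now identify $\mathcal A$ with $\mathcal A'$. The algebra $\mathcal C=\{A:(A,A)\in\mathcal B\}$ contains all the $L_i$ and $R_i$, and is invariant under conjugation by $D$.

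*Lemma 4:* If $(AR_p,A'R_p)\in\mathcal B$ for all large $p$, then $(A,A')\in\mathcal B$.

*Proof:* Fix a spanning vector $(\hat F\Omega,\hat F'\Omega')$ of $\mathcal G$. Put $G_m=\prod_{p=p_0}^m(1-R_p)$, with $p_0$ large enough that the hypothesis applies and that $G_m$ commutes with $\hat F$ and $\hat F'$. Since

$$1-G_m=\sum_{p=p_0}^mR_p\prod_{p_0\le j<p}(1-R_j),$$

the pair $(A(1-G_m),A'(1-G_m))$ lies in $\mathcal B$.

Given all the other labels, five specified pixels agree with probability bounded below. Hence $\mu(G_m)$ and $\mu'(G_m)$ tend to zero. By (5), $G_m\Omega$ and $G_m\Omega'$ tend to zero. Therefore $(A\hat F\Omega,A'\hat F'\Omega')$ is a limit of vectors in $\mathcal G$. ∎

*Lemma 5:*

a) $\mathcal C$ contains every $J_i$, every $\delta_{i,j}$, and every finite permutation of the positions.

b) If $(AJ_j,A'J_j)\in\mathcal B$ for some $j$ outside the supports of $A$ and $A'$, then $(A,A')\in\mathcal B$.

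c) Let $\mathcal P$ be a partition of $\Lambda$ such that $e_{0,H}\in\mathcal C$ for all $H\in\mathcal P$. Then $\mathcal C$ contains every matrix that is invariant under the label permutations preserving each block of $\mathcal P$.

*Proof:* a) The matrix $R_iL_{i+4}L_{i+3}L_{i+2}L_{i+1}R_{i+1}$ acts on the basis vectors at positions $i,\dots,i+5$ by

$$(a,b,b,b,b,b)\longmapsto(a,a,a,a,a,b),$$

and annihilates the others. The coefficient is 1, because each step leaves the relevant $\Delta_j$ unchanged. Reversing the order of the factors gives the reverse move.

For $p>i$, a product of such moves gives a matrix $V_{i,p}\in\mathcal C$. On the range of $R_p$, it deletes four copies of $\sigma_p$, inserts four copies of $\sigma_i$, and shifts the intervening labels. Moreover, $V_{i,p}^\top\in\mathcal C$ and $V_{i,p}^\top V_{i,p}=R_p$. For large $p$,

$$V_{i,p}^\top R_{i+1}V_{i,p}=\delta_{i,i+1}R_p.$$

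By Lemma 4, $\delta_{i,i+1}\in\mathcal C$. Hence $\Delta_i$, its inverse, and $J_i$ belong to $\mathcal C$.

It follows that $\mathcal C$ is invariant under conjugation by $\prod_j\Xi_j$. Split $J_i$ under this conjugation and multiply the two extreme components, as in (11). The result is $(K-1)\delta_{i-2,i}\delta_{i,i+2}\in\mathcal C$. Since

$$V_{i,p}^\top\,\delta_{i+2,i+4}\,\delta_{i+4,i+6}\,V_{i,p}=\delta_{i,i+2}R_p,$$

Lemma 4 gives $\delta_{i,i+2}\in\mathcal C$.

The matrix $\delta_{j,l}J_j$ overwrites $\sigma_j$ by $\sigma_l$, and it belongs to $\mathcal C$ when $1\le|j-l|\le2$. Apply $V_{i+1,p}$ to produce $(a,b,b,b,b,b)$ at positions $i,\dots,i+5$. Copy the first entry to the third, the second to the first, and the third to the second. Then copy the third entry successively to the right. This produces $(b,a,a,a,a,a)$.

Applying $V_{i+1,p}^\top$ and Lemma 4 shows that $\mathcal C$ contains the exchange of positions $i$ and $i+1$. It therefore contains all finite permutations, and so all the $\delta_{i,j}$.

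b) Conjugate by the exchange of $j$ with a large $p$. Then use $R_pJ_pR_p=R_p$ and Lemma 4.

c) Let $A\in\mathcal A_I$ be invariant, and let $I^*=\{i^*:i\in I\}$ be a disjoint copy of $I$. The entry $A(\sigma_I,\sigma_{I^*})$ depends only on which labels are equal and on the blocks containing them. The diagonal matrix $\tilde A$ defined by this function thus belongs to $\mathcal C$. With $J_I=\prod_{i\in I}J_i$, evaluation on basis vectors gives

$$J_{I^*}\,\tilde A\,J_I\Big(\prod_{i\in I}\delta_{i,i^*}\Big)J_{I^*}=AJ_{I^*}.$$

Part b) removes the factor $J_{I^*}$. ∎

### E. Separating the Textures

Relabeling the second mosaic conjugates the second components of $\mathcal B$ by a label permutation. Consider all relabelings, and all partitions $\mathcal P$ such that $e_{0,H}\in\mathcal C$ for every $H\in\mathcal P$. The partition with one block qualifies. Choose a relabeling and a partition with the largest possible number of blocks.

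For a product function $u$ on $B$, put $\kappa(k)=\mathbb Eu(Z^k)$ and $\kappa'(k)=\mathbb Eu(Z'^k)$. We prove by induction on $|B|$ that

$$\kappa=\kappa',\quad\text{and this function is constant on each block of }\mathcal P.\tag{12}$$

This is trivial for empty $B$. Otherwise, translate $B$ so that one of its lowest pixels is the origin. Let $Q$ be the indicator that $x$ is constant on $B$. When $Q=0$, formula (3) involves only proper subsets of $B$. The induction hypothesis therefore gives

$$g_u=G+\kappa(x_0)Q,\qquad g_u'=G+\kappa'(x_0)Q,$$

with the same function $G$, invariant under permutations within the blocks. The $U_i$ are invariant under all label permutations, so $\hat G\in\mathcal C$ by Lemma 5c). Subtraction yields

$$\big(\kappa(\sigma_0)\hat Q,\ \kappa'(\sigma_0)\hat Q\big)\in\mathcal B.$$

The matrix $\hat Q$ is invariant under all label permutations, and it is nonzero because $\mu(Q)>0$. Multiplying on the right by $\hat Q^\top\in\mathcal C$ replaces it by $S=\hat Q\hat Q^\top$. Regard $S$ as an element of some $\mathcal A_I$ with $0\in I$. Its trace is positive.

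Take a disjoint copy $I^*$ of $I$, and put $E=\prod_{i\in I}\delta_{i,i^*}$ and $\Gamma=J_{(I\cup I^*)\setminus\{0\}}$. The matrix $ESE$ is the diagonal matrix $S(\sigma_I,\sigma_I)E$. By label symmetry,

$$\Gamma E\,\kappa(\sigma_0)S\,E\Gamma=\frac{\operatorname{tr}S}{K}\,\kappa(\sigma_0)\,\Gamma,$$

and likewise for $\kappa'$. Lemma 5b) now gives $(\kappa(\sigma_0),\kappa'(\sigma_0))\in\mathcal B$.

For a block $H$ and a number $c$, let $H_c=\{k\in H:\kappa(k)=c\}$, and define $H'_c$ from $\kappa'$. Polynomial interpolation shows that $(e_{0,H_c},e_{0,H'_c})\in\mathcal B$. Since $J_0e_{0,H_c}J_0=|H_c|J_0$, Lemma 3c) gives $|H_c|=|H'_c|$.

We can therefore relabel the second mosaic within each block so that $H'_c$ becomes $H_c$ for every $c$. The nonempty sets $H_c$ then form a qualifying partition that refines $\mathcal P$. By maximality, it equals $\mathcal P$. Thus $\kappa$ is constant on each block, and the equalities $|H_c|=|H'_c|$ force $\kappa'=\kappa$. This proves (12).

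Product functions determine the law of a field, so $Z^k$ and $Z'^k$ have the same law for every $k$. Labels in one block of $\mathcal P$ also have the same texture law. A local function $F$ as in assertion 2 is consequently invariant under permutations within the blocks. Lemma 5c) gives $\hat F\in\mathcal C$, and Lemma 3b) gives $\mu(F)=\mu'(F)$. ∎
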